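# The Optimal Randomized Ratio of Online Budgeted Matching with Small and Budget-Sized Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Budgeted Matching (OBM) with indivisible bids, a query can be matched only to an offline node that can pay its whole bid. When bids can be as large as budgets, every deterministic algorithm has competitive ratio zero, and the optimal randomized ratio is unknown. We determine this ratio for markets that mix small bids with budget-sized bids, against an oblivious adversary and the offline integral optimum. The answer is $1-\Omega\approx0.4329$, where $\Omega e^{\Omega}=1$. We first show that no randomized algorithm exceeds $1-\Omega$, which also improves the upper bound of $0.461$ for unrestricted bids. We then design an algorithm, `CutoffRank`, with ratio $(1-\epsilon)(1-\Omega)$ whenever each bid is at most an $\epsilon$ fraction or at least a $1-\epsilon$ fraction of its budget. The graph, the budgets and the dependence of bids on bidders are otherwise arbitrary. With an arbitrarily small further loss, the algorithm runs in polynomial time. It also extends to bidders that have small bids and one known large bid value of any size. The optimal ratio for unrestricted intermediate bids remains open.

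## 1 Introduction

OBM models the allocation of arriving queries to bidders with limited budgets. It arises in advertising and in the placement of virtual machines (VMs). Two regimes are well understood.

- *Small bids.* If all bids are negligible relative to the budgets, the optimal ratio is $1-1/e$, attained by discounting bids according to the consumed budget [12].
- *Single bids.* If each bidder has one nonzero bid value, for example its whole budget, the optimal ratio is again $1-1/e$, attained by discounting bids at random [1, 10].

Most work beyond these regimes assumes Fractional Last Matching (FLM), under which a bidder with too little budget may win a query and pay what it has left. Yang, Li, Wierman and Ren [16] point out that FLM is unrealistic for indivisible requests such as VMs. Without FLM, they show that deterministic algorithms cannot exceed $1-\kappa$, where $\kappa$ is the largest bid-to-budget ratio.

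Mixing the two regimes is already enough to force a deterministic ratio of zero, because one tiny match blocks a later budget-sized bid. Randomization restores a constant ratio. However, a bidder's random decision to accept tiny queries changes the loads of its competitors, and hence which queries reach it later. The input to each bidder therefore depends on its own random choices, and single-knapsack guarantees do not carry over directly.

**Contributions.** We solve the mixed regime without FLM. Proposition 4.1 gives the upper bound $1-\Omega$. Our main result, Theorem 4.2, matches it up to a factor $1-\epsilon$ when every bid is at most $\epsilon B_u$ or at least $(1-\epsilon)B_u$, where $B_u$ is the bidder's budget. The algorithm adds two components to random discounting:

- A *credit rule* bounds the total influence of one bidder on all others. The bound holds exactly on every sample path, even with indivisible queries and budgets of different scales.
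- A *moving cutoff* decides when a bidder stops waiting for a large bid and starts accepting small ones.

We also give a polynomial-time version (Theorem 4.3), and an extension to small bids combined with one known large bid value per bidder (Corollary 4.4).

## 2 Related Work

The closest earlier work is that of Ma, Simchi-Levi and Zhao [11], who study OBM without FLM as an online multiple knapsack problem. They obtain a randomized ratio of $1/4$ and an upper bound of $0.461$. For one knapsack the optimal ratio is $1/2$ [6]. Yang et al. [16] give deterministic guarantees for $\kappa<1$.

With FLM and general bids, Huang, Zhang and Zhang [9] first exceeded $1/2$, and Huang, Patton, Yang and Zhao [8] reached $0.530$. Panigrahi and Zhang [13] showed that $1-1/e$ is impossible. An FLM algorithm can be converted to our model at half its ratio: as in [6], each bidder keeps either its first overflowing query or the queries before it. This gives $0.265$. We know of no better earlier guarantee for the mixed regime, and Theorem 4.2 exceeds it for every $\epsilon\le0.38$.

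Our random discounts are those of Aggarwal, Goel, Karande and Mehta [1], and we analyze large bids following Devanur, Jain and Kleinberg [4]. Vazirani [15] isolates the difficulty of extending that analysis to varying bids. Udwani [14] analyzes random discounts for small bids by comparing fractional runs with and without one bidder. Our Lemma 2 is a comparison of this kind, and the credit rule is what makes it valid for indivisible queries. Its two conclusions parallel substitutability and the law of aggregate demand [7]. Controlling an online algorithm through the distribution of its own state is also an established idea [2, 5].

## 3 Problem Formulation

There are $U$ offline nodes, and node $u$ has a known budget $B_u>0$. Queries $t=1,\dots,V$ arrive in order and reveal bids $w_{u,t}\in[0,B_u]$. Let $c_u$ be the budget that $u$ has consumed so far. The algorithm either skips query $t$, or irrevocably matches it to a node with $c_u+w_{u,t}\le B_u$ and increases $c_u$ by $w_{u,t}$. Its reward $P$ is the final value of $\sum_u c_u$.

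Let $P^*$ be the largest reward of a feasible integral assignment. An algorithm is *$\eta$-competitive* on a class of instances if $\mathbb E[P]\ge\eta P^*$ for every instance in the class. The instance is fixed before the algorithm makes its random choices.

**Definition 1 (Separated bids).** Fix $\epsilon\in(0,1/2]$. A bid is *small* if $w_{u,t}\le\epsilon B_u$ and *large* otherwise. An instance is *$\epsilon$-separated* if every large bid satisfies $w_{u,t}\ge(1-\epsilon)B_u$. A node is *full* once $c_u\ge(1-\epsilon)B_u$.

A node can have both kinds of bids, and a query can be small for some nodes and large for others. For example, a server may host many light VMs or one dedicated tenant, and an advertiser may buy many ordinary impressions or one exclusive placement. The algorithm knows $\epsilon$.

We write $x^+=\max\{x,0\}$ and use the constants
$$
\Omega=e^{-\Omega}\approx0.567143,\qquad \Gamma=1-\Omega,\qquad M=1-1/e,\qquad q=M-\Gamma\approx0.199264 .
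$$

## 4 `CutoffRank`: An Algorithm for Separated Bids

### 4.1 An Upper Bound on the Competitive Ratio

**Proposition 4.1.** *For every $\epsilon\in(0,1/2]$, no randomized algorithm has competitive ratio above $\Gamma$ on $\epsilon$-separated instances, even with unit budgets. The same bound therefore holds for unrestricted bids.*

The proof is in Appendix A.1. It combines the tiny-item obstruction for knapsacks [6, 11] with the triangular instance of [10]. Each node first receives a private tiny query. An $\eta$-competitive algorithm must accept an $\eta$ fraction of these, since the input might end. Only a $1-\eta$ fraction of the nodes can then serve budget-sized queries, which forces $\eta\le1-e^{-(1-\eta)}$.

### 4.2 Algorithm Design

Each node draws an independent discount $\sigma_u=1-e^{-Y_u}$, with $Y_u$ uniform on $(0,1]$. Thus $\sigma_u$ has density $1/(1-\sigma)$ on $(0,M]$.

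Each node also has a cutoff $d_{u,t}$, which starts at $\Gamma$ and never increases. Its score in round $t$ is
$$
s_{u,t}=\begin{cases}
\sigma_u w_{u,t}&\text{if } w_{u,t}\text{ is small and }\sigma_u\ge d_{u,t},\\
\sigma_u B_u&\text{if } w_{u,t}\text{ is large and }\sigma_u<d_{u,t},\\
0&\text{otherwise.}
\end{cases}\tag{1}
$$
Initially a node is open to small bids with probability $1+\ln\Omega=\Gamma$, the fraction that the upper bound dictates. To move the cutoff, define
$$
Q_{u,t}(d)=\mathbb E\Big[(1-\sigma_u)\,\mathbf 1\{\sigma_u\ge d\text{ and }u\text{ is not full before round }t\}\Big].\tag{2}
$$
The expectation is over all discounts. Hence $Q_{u,t}$ depends only on earlier queries and cutoffs, and the cutoffs below do not depend on the realized discounts.

> **Algorithm 1: `CutoffRank`**
>
> **Initialization:** For each $u$, draw $\sigma_u$, set the credit $a_u=\sigma_uB_u$, and set $d_{u,0}=\Gamma$.
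>
> **For each arriving query $t$:**
> 1. For each $u$, let $d_{u,t}$ be the largest $d\in[0,d_{u,t-1}]$ with $Q_{u,t}(d)\ge q$. If there is none, set $d_{u,t}=0$.
> 2. Compute the scores (1), and set $\beta_t=0$.
> 3. Scan the nodes by decreasing score, breaking ties by index. When node $u$ is scanned:
>    - It pays $p=\min\{a_u,(s_{u,t}-\beta_t)^+\}$. Subtract $p$ from $a_u$ and add $p$ to $\beta_t$.
>    - If $p>0$ and $u$ is not full, match $t$ to $u$.

Credits and payments are internal bookkeeping, separate from budgets and rewards. A full node continues to spend its leftover credit, although it receives no more queries. This is what allows the exact comparison in Lemma 2.

### 4.3 Competitive Analysis

**Theorem 4.2.** *On every $\epsilon$-separated instance, `CutoffRank` is feasible and satisfies*
$$
\mathbb E[P]\ge(1-\epsilon)(1-\Omega)\,P^* .
$$
*Consequently, the optimal randomized competitive ratio on $\epsilon$-separated instances tends to $1-\Omega$ as $\epsilon\to0$.*

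We state the main steps here and prove them in Appendix A. Lemmas 1 and 2 hold for any fixed nonincreasing cutoffs.

**Lemma 1 (Feasibility).** *Suppose that $u$ is not full before round $t$. Then its earlier payments total at most $\sigma_uc_u$, and the round ends with $\beta_t\ge s_{u,t}$. If $u$ pays a positive amount in this round, the query fits in its budget and no later node pays.*

Fix a node $u$. Let $\theta_t$ be the value of $\beta_t$ in the *reference run*, where $u$ starts with zero credit and all discounts and cutoffs are unchanged. Node $u$ never pays in that run, so $\theta_t$ does not depend on $\sigma_u$.

**Lemma 2 (Bounded influence).** *For every realization of the discounts, $\beta_t\ge\theta_t$ for all $t$. Moreover, for every $T$, the sum $\sum_{t\le T}(\beta_t-\theta_t)$ is at most the total payment of $u$ in rounds $1,\dots,T$.*

**Dual construction.** Let $\pi_u$ be the total payment of $u$. Let $R_u=B_u$ if $u$ ends full, and $R_u=c_u$ otherwise. Set $\alpha_u=R_u-\pi_u$. Since $\sum_t\beta_t=\sum_u\pi_u$,
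$$
\sum_u\alpha_u+\sum_t\beta_t=\sum_uR_u\le\frac{P}{1-\epsilon}.\tag{3}
$$

**Dual feasibility.** Call deterministic nonincreasing cutoffs in $[0,\Gamma]$ *$\delta$-balanced* if, for all $u$ and $t$,
$$
Q_{u,t}(d_{u,t})\le q+\delta,\qquad\text{and}\qquad Q_{u,t}(d_{u,t})\ge q-\delta\ \text{ unless } d_{u,t}=0 .
$$
Appendix A.5 shows that the cutoffs of Algorithm 1 are $0$-balanced.

**Lemma 3 (Bundle inequalities).** *With $\delta$-balanced cutoffs, the following hold for every node $u$.*

*(a) If $w_{u,t}$ is large, then $\mathbb E[\alpha_u+\beta_t]\ge(\Gamma-2\delta)B_u$.*

*(b) If the weights $x_t\in[0,1]$ are supported on positive small bids of $u$ and satisfy $\sum_tx_tw_{u,t}\le B_u$, then*
$$
\mathbb E\Big[\alpha_u+\sum_tx_t\beta_t\Big]\ge(\Gamma-2\delta)\sum_tx_tw_{u,t}.
$$

The upper bound on $Q_{u,t}$ gives part (a): outcomes in which the node is already full compensate for outcomes in which it stops waiting for a large bid. The lower bound is needed for part (b): enough outcomes remain in which the node can accept small bids.

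These remaining outcomes may be correlated arbitrarily with the competition for a query. The next inequality handles this correlation, because its right side is affine in the Lebesgue measure $|G|$.

**Lemma 4.** *For every $d\in(0,\Gamma]$ there is $\lambda\in[0.8,e]$ such that, for all $z\ge0$ and all measurable $G\subseteq[d,M]$,*
$$
\Psi(z,G):=z+\int_G\frac{(1-z/\sigma)^+}{1-\sigma}\,\mathrm d\sigma\ \ge\ d+\lambda\,(|G|-q).
$$

### 4.4 Extensions

The expectation (2) can be replaced by an average over simulated runs.

**Theorem 4.3.** *For every $\delta\in(0,0.1)$, there is an algorithm with competitive ratio at least $(1-\epsilon)(\Gamma-3\delta)$ on $\epsilon$-separated instances that uses $\mathrm{poly}(U,t,1/\delta)$ arithmetic and sampling operations in round $t$.*

Splitting budgets gives a common generalization of the small-bid model [12] and the single-bid model [1].

**Corollary 4.4.** *Let $\epsilon\in(0,1/2]$. Suppose that each node has a known value $W_u\in(0,B_u]$, and that each of its bids either equals $W_u$ or is at most $\epsilon^2W_u$. Then the optimal randomized competitive ratio for this class lies between $(1-\epsilon)^2\Gamma$ and $\Gamma$.*

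Both results are proved in Appendix B.

## 5 Conclusion

Small bids and budget-sized bids each admit the ratio $1-1/e$. When they are mixed and FLM is unavailable, the optimal ratio is $1-\Omega$ in the small-bid limit. It is attained by the classical random discounts together with a credit rule and a moving cutoff.

**Limitations and Future Directions.** We do not determine the optimal ratio for unrestricted bids. Every instance is $1/2$-separated, but Theorem 4.2 then gives only $\Gamma/2$, which is weaker than known guarantees. The loss arises because a node may spend all its credit while consuming only half its budget. Whether intermediate bids lower the optimal ratio below $1-\Omega$ is not settled here.

## A Proofs of the Main Results

### A.1 Proof of Proposition 4.1

Suppose that an algorithm is $\eta$-competitive, with $\eta\in[0,1]$. Take $n$ nodes with unit budgets and a number $\tau\in(0,\epsilon]$.

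In the first phase, each node receives one private query with bid $\tau$. The input may end here, so the expected fraction of nodes that remain empty is at most $1-\eta$.

In the second phase, all nodes start as survivors. For $s=n,n-1,\dots,1$, a query arrives with bid $1$ from each of the $s$ survivors and bid $0$ from the other nodes. A uniformly random survivor is then dropped. Matching each query to the node dropped after it shows that $P^*\ge n$.

Let $m_s$ indicate that the query with $s$ survivors is matched at bid $1$. Let $r_s$ be the fraction of survivors that are empty just before that query. Only empty nodes can accept it, and a uniform deletion preserves the expected empty fraction. Hence
$$
\mathbb E[r_{s-1}]=\mathbb E[r_s]-\mathbb E[m_s]/s\quad(s\ge2),\qquad m_1\le r_1 .
$$
It follows that $\sum_s\mathbb E[m_s]/s\le1-\eta$.

We now use the accounting of [13, Appendix A], with $H=ne^{\eta-1}$:
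$$
\sum_s\mathbb E[m_s]\le H(1-\eta)+\sum_{s=1}^n\Big(1-\frac Hs\Big)^+
\le H(1-\eta)+1+\int_H^n\Big(1-\frac Hs\Big)\mathrm ds=n-H+1 .
$$
Averaging the competitive guarantee over these inputs gives $\eta n\le n\tau+n-H+1$. Letting $n\to\infty$ and $\tau\to0$ yields $e^{-(1-\eta)}\le1-\eta$, that is, $1-\eta\ge\Omega$. ∎

### A.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use induction on $t$. Suppose that $u$ is not full and has paid at most $\sigma_uc_u$, as is true initially. If $s_{u,t}=0$, it pays nothing and the claims are immediate. Otherwise there are two cases.

- *The bid is small.* Then $B_u-c_u>\epsilon B_u\ge w_{u,t}$. The query fits, and $a_u\ge\sigma_u(B_u-c_u)\ge s_{u,t}$.
- *The bid is large.* Then $\sigma_u<d_{u,t}$. Since cutoffs never increase, $u$ has had positive scores only on large bids. Matching one would have made it full, so $c_u=0$. The query fits, and $a_u=\sigma_uB_u=s_{u,t}$.

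In both cases, $\beta_t\ge s_{u,t}$ after $u$ is scanned. If $u$ pays a positive amount, then $\beta_t=s_{u,t}$. Later nodes have no larger scores and therefore pay nothing. In particular, each query is matched at most once.

If $u$ pays and is still not full, its bid was small. It paid at most $\sigma_uw_{u,t}$ while $c_u$ rose by $w_{u,t}$. This completes the induction. ∎

**Proof of Lemma 2.** Scores depend only on bids, discounts and cutoffs, so the two runs have the same scores and scanning orders. Scanning a node with score $s$ transforms its credit $a$ and the current total $\beta$ by
$$
(a,\beta)\ \longmapsto\ \Big(\big(a-(s-\beta)^+\big)^+,\ \min\{\beta+a,\ \max\{\beta,s\}\}\Big).
$$
This map does not depend on which nodes are full, and both outputs are nondecreasing in both inputs. By induction over the scanning steps, every credit and every $\beta_t$ in the actual run is at least its value in the reference run.

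Each node $v\ne u$ starts with the same credit in both runs. Its total payment through round $T$ is therefore no larger in the actual run. Summing the payments of all nodes proves the second claim. ∎

### A.3 Proof of Lemma 4

**Step 1: reduction to two curves.** Let $b=d+|G|\in[d,M]$. We claim that
$$
\Psi(z,G)\ge\min\Big\{\ln\frac{1-d}{1-b},\ -\ln(1-Mb)\Big\}.\tag{4}
$$
The integrand of $\Psi$ is nondecreasing in $\sigma$, so it suffices to consider $G=[d,b]$.

Suppose first that $z\ge d$. The integrand vanishes on $(0,d]$, so the integral may be taken over $(0,b]$. Choose $a\in(0,b)$ with $\frac a{1-a}=\frac b{e(1-b)}$, so that $\int_a^b\frac{\mathrm d\sigma}{\sigma(1-\sigma)}=1$. Then
$$
\Psi(z,[d,b])\ge z+\int_a^b\frac{1-z/\sigma}{1-\sigma}\,\mathrm d\sigma=\ln\frac{1-a}{1-b}=-\ln(1-Mb).
$$
For $z\in[0,d]$, the function $\Psi(z,[d,b])$ is affine in $z$. Its value at $0$ is $\ln\frac{1-d}{1-b}$, and its value at $d$ was just bounded. This proves (4).

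**Step 2: choice of $\lambda$.** Put
$$
y=\Gamma-d,\qquad k=2.01,\qquad \mu=e^{-1}+ky,\qquad \lambda=1/\mu .
$$
Since $e^{-1}\le\mu<1.24$, we have $\lambda\in[0.8,e]$. It remains to show that both curves in (4) lie above the line
$$
\ell(b)=d+\lambda(b-d-q)
$$
on $[d,M]$.

**Step 3: the first curve.** We have $1-d=\Omega+y$ and $1-d-q=e^{-1}+y$. Applying $\ln r\le r-1$ with $r=(1-b)/\mu$ gives
$$
\ln\frac{1-d}{1-b}-\ell(b)\ \ge\ \chi(y):=\ln\frac{\Omega+y}{\mu}+1-\frac{e^{-1}+y}{\mu}-\Gamma+y .
$$
Because $\ln\Omega=-\Omega$, we have $\chi(0)=0$. Differentiating, with $\mu$ regarded as a function of $y$, gives
$$
(\Omega+y)\,\mu^2\,\chi'(y)=\mu^2(1+\Omega+y)-(\Omega+y)(e^{-1}+k^2y)=A_0+A_1y+A_2y^2+k^2y^3,
$$
where
$$
\begin{aligned}
A_0&=(1+\Omega)e^{-2}-\Omega e^{-1}>0.0034,\\
A_1&=e^{-2}+2k(1+\Omega)e^{-1}-e^{-1}-k^2\Omega>-0.21,\\
A_2&=2ke^{-1}+k^2\Omega>3.7 .
\end{aligned}
$$
The quadratic $0.0034-0.21y+3.7y^2$ is positive, since $0.21^2<4\cdot0.0034\cdot3.7$. Thus $\chi'(y)>0$ and $\chi(y)\ge0$ for all $y\ge0$.

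**Step 4: the second curve.** By convexity, $-\ln(1-Mb)$ is at least its tangent at $M$, namely $K-L(M-b)$, where
$$
K=-\ln(1-M^2)\approx0.510120,\qquad L=\frac M{1-M^2}\approx1.052791 .
$$
It suffices to compare this tangent with $\ell$ at the two endpoints.

At $b=d$, use $L>1$, $K-LM>-0.156$ and $\lambda q>0.159$ to obtain
$$
K-L(M-d)>d-0.156>d-\lambda q=\ell(d).
$$

At $b=M$, we have $\ell(M)=\Gamma-y+y/\mu$. So $K\ge\ell(M)$ is equivalent to $\mu(K-\Gamma+y)\ge y$. Using $K-\Gamma>0.07726$,
$$
\mu(K-\Gamma+y)-y\ge0.0284-0.477y+2.01y^2>0,
$$
where the last step holds because $0.477^2=0.227529<0.228336=4\cdot0.0284\cdot2.01$. ∎

### A.4 Proof of Lemma 3

Fix $u$, rescale the instance so that $B_u=1$, and drop the subscript $u$. The total payment $\pi$ is at most $\sigma$. By Lemma 1, it is at most $\sigma c$ if the node never becomes full. Therefore
$$
\alpha\ge1-\sigma\ \text{ if }u\text{ ends full},\qquad
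\alpha\ge\Big(\frac1\sigma-1\Big)\pi\ \text{ otherwise}.\tag{5}
$$
In particular, $\alpha\ge0$.

Given the other nodes' discounts, let $G_t$ be the set of values $\sigma\in[d_t,M]$ for which $u$ is not full before round $t$. Both $G_t$ and $\theta_t$ depend only on those other discounts. The density of $\sigma$ is $1/(1-\sigma)$, so
$$
\mathbb E|G_t|=Q_t(d_t).\tag{6}
$$

**Part (a).** Fix the other discounts. For $\sigma\in[d_t,M]\setminus G_t$, the node is full by definition.

It also becomes full whenever $\theta_t<\sigma<d_t$. Indeed, if it is not full before round $t$, then Lemma 1 gives $\beta_t\ge\sigma>\theta_t$. By Lemma 2, it has made a positive payment by the end of round $t$. Its first such payment wins a query. That bid is large because $\sigma<d_t$, so the node becomes full.

Integrating (5) over these two disjoint sets of discounts gives
$$
\mathbb E_\sigma[\alpha]\ge(M-d_t-|G_t|)+(d_t-\theta_t)^+\ge M-|G_t|-\theta_t .
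$$
Now add $\beta_t\ge\theta_t$ and use (6):
$$
\mathbb E[\alpha+\beta_t]\ge M-Q_t(d_t)\ge\Gamma-\delta .
$$

**Part (b).** For $t$ in the support of $x$, define
$$
v_t=\begin{cases}
(1-\sigma)w_t&\text{if }\sigma\in[d_t,M]\setminus G_t,\\
(w_t-\theta_t/\sigma)^+&\text{if }\sigma\in G_t,\\
0&\text{if }\sigma<d_t .
\end{cases}
$$
Lemmas 1 and 2 give
$$
\beta_t-\theta_t\ge(\sigma w_t-\theta_t)^+=\sigma v_t\qquad\text{when }\sigma\in G_t.\tag{7}
$$
We claim that, for every realization,
$$
\alpha+\sum_tx_t(\beta_t-\theta_t)\ge\sum_tx_tv_t.\tag{8}
$$

*Case 1: the node never becomes full.* The first case in the definition of $v_t$ does not occur. By Lemma 2 and $x_t\le1$, we have $\pi\ge\sum_tx_t(\beta_t-\theta_t)$. By (5), the left side of (8) is then at least $\sigma^{-1}\sum_tx_t(\beta_t-\theta_t)$. Inequality (7) and $\beta_t\ge\theta_t$ give (8).

*Case 2: the node ends full.* Here $\alpha\ge1-\sigma\ge\sum_tx_t(1-\sigma)w_t$. It suffices to check that
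$$
(1-\sigma)w_t+\beta_t-\theta_t\ge v_t
$$
for each $t$. If $\sigma\in G_t$, this follows from (7) and $w_t\ge v_t$. Otherwise it follows from $\beta_t\ge\theta_t$.

By (8), it remains to show that $\mathbb E[\theta_t+v_t]\ge(\Gamma-2\delta)w_t$. Integrating over $\sigma$ gives
$$
\frac{\mathbb E_\sigma[\theta_t+v_t]}{w_t}=M-d_t-|G_t|+\Psi\big(\theta_t/w_t,\,G_t\big).
$$
If $d_t=0$, then $\Psi\ge0$, so the expectation of the right side is at least $M-Q_t(0)\ge\Gamma-\delta$.

If $d_t>0$, apply Lemma 4. Its coefficient $\lambda$ depends only on the deterministic cutoff $d_t$. By (6), the expectation is at least
$$
M-Q_t(d_t)+\lambda\big(Q_t(d_t)-q\big)=\Gamma+(\lambda-1)\big(Q_t(d_t)-q\big)\ge\Gamma-2\delta .\qquad∎
$$

### A.5 Proof of Theorem 4.2

Feasibility follows from Lemma 1. We next check that the cutoffs are balanced. For later use, we allow Step 1 of the algorithm to use an estimate $\widehat Q_{u,t}$ within $\delta$ of $Q_{u,t}$ at every point. The exact algorithm has $\delta=0$.

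By (2) and the density of $\sigma_u$, the function $Q_{u,t}(d)$ is nonincreasing and $1$-Lipschitz in $d$. It is also nonincreasing in $t$, and $Q_{u,1}(\Gamma)=q$.

If $d_{u,t}>0$, then $\widehat Q_{u,t}(d_{u,t})\ge q$, which gives the required lower bound. We prove the upper bound by induction on $t$:

- If the cutoff does not move, the bound is inherited from the previous round, or follows from $Q_{u,1}(\Gamma)=q$ when $t=1$.
- If it moves, then $\widehat Q_{u,t}(d)<q$ for all $d\in(d_{u,t},d_{u,t-1}]$. Continuity gives $Q_{u,t}(d_{u,t})\le q+\delta$.

Thus the cutoffs are $\delta$-balanced.

Now let $S_u$ be the bundle of $u$ in an optimal assignment, with zero bids removed. If it contains a large bid, apply Lemma 3(a) and note that its value is at most $B_u$. Otherwise apply Lemma 3(b). For $\delta<0.1$, both cases give
$$
\mathbb E\Big[\alpha_u+\sum_{t\in S_u}\beta_t\Big]\ge(\Gamma-2\delta)\sum_{t\in S_u}w_{u,t}.
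$$
The bundles are disjoint and every $\beta_t$ is nonnegative. Summing over $u$ and using (3) yields
$$
\mathbb E[P]\ge(1-\epsilon)(\Gamma-2\delta)P^*.\tag{9}
$$
Taking $\delta=0$ proves the guarantee, and Proposition 4.1 gives the matching limit. ∎

## B Proofs of the Extensions

### B.1 Proof of Theorem 4.3

In round $t$, draw $N_t$ fresh discount vectors. For each vector, replay the first $t-1$ rounds with the cutoffs already chosen. Let $\widehat Q_{u,t}(d)$ be the empirical average of the variable in (2). This is a nonincreasing, left-continuous step function, so Step 1 can be carried out by sorting.

Apply Hoeffding's inequality with error $\delta/2$ on a grid of spacing at most $\delta/2$. Monotonicity and the Lipschitz property extend the estimate to all $d$, with error at most $\delta$. Hence $N_t=O(\delta^{-2}\log(Ut/\delta))$ samples suffice to make this hold for all nodes, except with conditional probability $\delta/(2t^2)$. With probability at least $1-\delta$, it holds in every round.

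Condition on samples for which it does. The cutoffs are now deterministic and $\delta$-balanced. The actual discounts are independent of the samples, so (9) applies. The resulting ratio is at least
$$
(1-\delta)(1-\epsilon)(\Gamma-2\delta)\ge(1-\epsilon)(\Gamma-3\delta).\qquad∎
$$

### B.2 Proof of Corollary 4.4

Split node $u$ into $\lfloor B_u/W_u\rfloor$ parts of budget $W_u$, each with all the bids of $u$. If the remaining budget is at least $\epsilon W_u$, make it one more part, which keeps only the bids of size at most $\epsilon^2W_u$. Otherwise discard the remainder.

The new instance is $\epsilon$-separated, and every feasible assignment for it is feasible for the original instance. Run `CutoffRank` on it.

Consider the optimal bundle of $u$. Give each bid equal to $W_u$ its own part of budget $W_u$. Distribute the other queries fractionally over the remaining parts, as far as their budgets allow.

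Value is lost only if a remainder was discarded and all retained parts are filled. In that case the loss is less than $\epsilon W_u$, while the bundle has value at least $W_u$. So at least $(1-\epsilon)P^*$ is retained overall.

Lemma 3 applies to every part, and each query has total weight at most one. Summing and using (3) gives $\mathbb E[P]\ge(1-\epsilon)^2\Gamma P^*$. The upper bound follows from Appendix A.1 with $W_u=B_u=1$ and $\tau\le\epsilon^2$. ∎
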